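\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gh}{\hat{\mathbf{G}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Ensemble Estimation of Divergence Functionals\\ with Optimal Second-Order Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moon, Sricharan and Hero showed that weighted ensembles of $k$-nearest neighbor
estimators estimate smooth functionals of two $s$-H\"older densities on $[0,1]^d$
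with mean squared error (MSE) $O(1/N)$, without using the boundary of the support.
They require $s\ge d$, or $s>d/2$ for special functionals. The best possible
leading term, $\sigma^2/N$, is known. We determine the order of the next term.
For every $s>d/4$ we construct a weighted ensemble whose MSE is
$\sigma^2/N+O(N^{-8s/(4s+d)})$. We prove that no estimator improves the order of
the second term, on any H\"older neighborhood of any pair of positive densities at
which the functional has a nonzero Hessian. The support may be an unknown convex
polytope. For $f$-divergences it may be any bounded set, and only the likelihood
ratio has to be smooth. We also obtain a central limit theorem centered at the true
value, and confidence intervals that remain valid when the two distributions coincide.
\end{abstract}

\section{Introduction}

Divergences between probability distributions are used to compare populations, to
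select features and to bound classification error. In these tasks the divergence
must be estimated from $N$ samples of each distribution, and the support of the
data is seldom known. Moon, Sricharan and Hero \cite{moon} treat this problem for
smooth integral functionals of two $s$-H\"older densities that are bounded away
from zero on $[0,1]^d$. Following \cite{sricharan}, they combine $k$-nearest
neighbor (nn) plug-in estimators with weights that cancel the main bias terms.
The resulting mean squared error (MSE) is $O(1/N)$ if $s\ge d$. For integrands
whose derivatives have a power form, $s>d/2$ suffices.

We replace this bound by
\begin{equation}\label{eq:intro}
\mathrm{MSE}=\frac{\sigma^2}{N}+O\big(N^{-8s/(4s+d)}\big)\qquad\text{for all }s>d/4,
\end{equation}
where $\sigma^2$ is the efficient variance, and we prove a matching local lower
bound for the second term. That term matters in applications. For an
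$f$-divergence, $\sigma^2$ vanishes when the two distributions agree, so near the
null hypothesis of a two-sample test the second term is the whole error.

Much is known about the first term. The threshold $d/4$ for the parametric rate
goes back to Bickel and Ritov \cite{bickel} and Birg\'e and Massart \cite{birge}.
Above it, and on a known domain, Laurent \cite{laurent} estimates functionals of one
density efficiently, and Krishnamurthy et al.\ \cite{krishnamurthy} reach the
parametric rate for several divergences. Kandasamy et al.\ \cite{kandasamy} treat
general functionals for $s>d/2$. Berrett and Samworth \cite{berrett} prove that
weighted $k$-nn estimators have MSE $\sigma^2/N+o(1/N)$ for $s>d/2$. Their classes
allow unbounded supports, which ours do not. Nguyen et al.\ \cite{nguyen} and
Holzmann and Meister \cite{holzmann} impose smoothness on the likelihood ratio
instead of the densities, and obtain the parametric rate for $s>d/2$. These
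results do not give the optimal order of $\mathrm{MSE}-\sigma^2/N$.

The closest work on that difference concerns $\int f^2$. There the exponent in
\eqref{eq:intro} arises from balancing the squared bias of a $U$-statistic against
the variance of its degenerate part \cite{hall,gine}. Robins et al.\ \cite{robins}
and Newey and Robins \cite{newey} study the same balance for the remainder in the
linear expansion of other estimators. Second-order minimax theory has been
developed for distribution functions \cite{golubev} and for shift parameters
\cite{dalalyan}. We know of no earlier expansion \eqref{eq:intro} for general
divergence functionals, even on a known support, and of no matching lower bound
near a pair with $\sigma^2>0$. Our ensemble is not built from the $k$-nn distances
used in \cite{moon}. Its members select neighbors in a different way, described below.

Section~\ref{sec:base} gives the assumptions and the base estimators.
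Section~\ref{sec:ens} forms the ensemble and states the convergence rates, the lower
bound and the central limit theorem. Section~\ref{sec:ex} contains an example, and
the appendices contain the proofs. Samples and statistics are printed in bold,
$\var$ denotes variance, and $Pu=\int u\,dP$. The positive constants $c,C$ may
change from line to line.

\section{The Divergence Functional Plug-in Estimators}\label{sec:base}

For $a=1,2$ we observe independent i.i.d.\ samples $\bX_{a,1},\dots,\bX_{a,N_a}$
from $P_a$, which has density $f_a$ with respect to a Borel measure $\nu$ on $\R^d$.
With $f=(f_1,f_2)$ and $\phi(y_1,y_2)=y_2\,g(y_1,y_2)$, the target is
\[
G=\int g(f_1,f_2)f_2\,d\nu=\int\phi(f)\,d\nu .
\]
Put $\psi_a=\partial_a\phi(f)$ and $\sigma_a^2=P_a\psi_a^2-(P_a\psi_a)^2$, and define
\begin{equation}\label{eq:defs}
\bA=\sum_a\frac1{N_a}\sum_{i=1}^{N_a}\big(\psi_a(\bX_{a,i})-P_a\psi_a\big),\qquad
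v=\E\bA^2=\sum_a\frac{\sigma_a^2}{N_a},\qquad
N=\min_aN_a,\qquad r_N=N^{-\frac{4s}{4s+d}} .
\end{equation}

\subsection{Assumptions}

\begin{defn}[H\"older Norm]
Let $\cS\subset\R^d$ be compact and convex with nonempty interior, and let
$\bar s=\lceil s\rceil-1$. For a function $u$ on $\cS$, set
\[
\|u\|_s=\max_{|\alpha|\le\bar s}\sup_{x}|D^\alpha u(x)|
+\max_{|\alpha|=\bar s}\sup_{x\ne x'}\frac{|D^\alpha u(x)-D^\alpha u(x')|}{|x-x'|^{s-\bar s}} .
\]
\end{defn}

We use two standard facts. Bounded norms stay bounded under products and under
composition with smooth functions. Also, $u$ is within $C\|u\|_sb^s$ of its Taylor
polynomial of degree $\bar s$ on the intersection of $\cS$ with a cube of side $b$.
Our assumptions are:
\begin{itemize}
\item $(\mathcal A.1)$: $\nu$ is concentrated on such a set $\cS$, of diameter at
most $V$, and $0<\epsilon_0\le f_a\le\epsilon_\infty$ on $\cS$.
\item $(\mathcal A.2)$: $\|f_a\|_s\le K$, where $s>d/4$.
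\item $(\mathcal A.3)$: $g$ is infinitely differentiable on $(0,\infty)^2$.
\item $(\mathcal A.4)$: Either (a) $\cS$ is a polytope with at most $V$ vertices and
$\nu$ is Lebesgue measure on $\cS$, or (b) $g(y_1,y_2)=\varphi(y_1/y_2)$ for some
function $\varphi$.
\end{itemize}
The estimators do not use $\cS$, $\nu$, $K$ or $V$. Case (a) contains the setting
of \cite{moon}. In case (b) one may take $\nu=P_2$ and $f_2=1$. Then $P_2$ is an
arbitrary distribution with bounded support, possibly singular or atomic, and the
other assumptions concern only a version of $dP_1/dP_2$.

\subsection{The Base Estimators}\label{sec:construct}

We give the construction for $M\ge2$ samples and a smooth integrand $\phi$ on
$(0,\infty)^M$ that is homogeneous of degree one. The notation \eqref{eq:defs} is
unchanged. Case (b) has this form with $M=2$, and case (a) will be reduced to $M=3$.

Let $\eta=f/\sum_af_a$. Using a fixed cutoff, choose $\Phi\in C_c^\infty(\R^M)$ that
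equals $\phi$ near $[\epsilon_0/(M\epsilon_\infty),1]^M$. Homogeneity gives
\begin{equation}\label{eq:euler}
\psi=\nabla\Phi(\eta),\qquad \Phi(\eta)=\psi\cdot\eta,\qquad G=\sum_aP_a\psi_a .
\end{equation}
Let $p$ be the number of monomials of degree at most $\bar s$ in $d$ variables.
Let $h=2^{-J}$ be the largest power of two not exceeding $N^{-2/(4s+d)}$. For
$0\le j\le J$ set
\[
\kappa=h^{-d},\quad \delta=\frac{\min(d,4s-d)}{8s+2d},\quad L=\lceil2/\delta\rceil+1,\quad
h_j=2^jh,\quad k_j=\big\lceil\max(2^{-2sj}N/\kappa,\;N^\delta)\big\rceil .
\]
These choices give
\begin{equation}\label{eq:scales}
Nh^{2s}\asymp\sqrt\kappa\asymp Nr_N,\qquad N^{2\delta}\le C\min(\sqrt\kappa,N/\kappa).
\end{equation}
A level-$j$ cube is a half-open dyadic cube of side $h_j$.

\emph{Step 1: random thinning.} For each level-$0$ cube $B$, with center $x_B$, and
each $|\alpha|\le\bar s$, draw $\zeta_{B,\alpha}$ independently from the density
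$\varpi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Define
\[
q(x)=\exp\Big(-1+\frac1p\sum_{|\alpha|\le\bar s}\zeta_{B,\alpha}
\Big(\frac{x-x_B}{h}\Big)^\alpha\Big)\in[e^{-2},1],\qquad x\in B .
\]
Draw independent Poisson variables $\mathbf n_1,\dots,\mathbf n_M$ with mean $n=N/2$.
If one of them exceeds $N$, the run returns zero. Otherwise, select $\mathbf n_a$
points of sample $a$ at random without replacement, and retain each selected point
$x$ with probability $q(x)$. List all retained points in random order as
$x_1,\dots,x_m$. The label $\bY_i\in\R^M$ is the $a$th unit vector if $x_i$ came
from sample $a$.

\emph{Step 2: neighbors.} Given finitely many points, consider their monomial
vectors $(x^\alpha)_{|\alpha|\le\bar s}$. Among the bases of the span that consist
of these vectors, take one whose parallelepiped has maximal volume, breaking ties
by index. We call the corresponding points a \emph{layer}. This is the barycentric
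spanner of \cite{awerbuch}. Remove the layer and repeat until no point remains.
A layer $\Lambda$ has at most $p$ points. By Cramer's rule, each $x_i$ in a later
layer has coefficients $c_{ii'}$ such that
\begin{equation}\label{eq:repro}
|c_{ii'}|\le1,\qquad \sum_{i'\in\Lambda}c_{ii'}Q(x_{i'})=Q(x_i)
\quad\text{for every polynomial $Q$ of degree at most $\bar s$.}
\end{equation}
All $m$ points enter level $0$. In each level-$j$ cube, split the points that entered
level $j$ into layers. A point in layer number $t>Lk_j$ is \emph{served} at level
$j$, and its \emph{neighbors} are the points of layers $t-Lk_j,\dots,t-1$ of its
cube. The points of the first $Lk_j$ layers enter level $j+1$. Those left after
level $J$ are unserved. This step uses only the list $x_1,\dots,x_m$.

\emph{Step 3: plug-in.} Suppose that $x_i$ is served at level $j$. Divide its
neighboring layers into $L$ consecutive groups of $k_j$ layers, and set
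\[
\bW_{i,b}=\frac1{k_j}\sum_{i'\text{ in group }b}c_{ii'}\bY_{i'},\qquad
\bar\bW_{i,I}=\frac1{|I|}\sum_{b\in I}\bW_{i,b}\quad(\emptyset\ne I\subset\{1,\dots,L\}).
\]
These are leave-one-out estimates of $\eta(x_i)$. When $s\le1$ they are label
frequencies among nearby points, as in \cite{noshad}. Let
$H(z,y)=\Phi(z)+\nabla\Phi(z)\cdot(y-z)$, the usual first-order correction of a
plug-in value. For $l=1,\dots,L$ the run returns
\[
\tilde{\mathbf G}_l=\frac1n\sum_{i\text{ served}}\frac1{q(x_i)}
\binom Ll^{-1}\sum_{|I|=l}H(\bar\bW_{i,I},\bY_i).
\]
The base estimator $\Gh_l=\E[\tilde{\mathbf G}_l\mid\text{samples}]$ averages over
the randomness of Step 1.

\section{Weighted Ensemble Estimation}\label{sec:ens}

The estimator $\Gh_l$ uses $lk_j$ layers for each plug-in value. We combine the
base estimators with the generalized jackknife weights \cite{schucany}:
\begin{equation}\label{eq:ens}
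\Gh_w=\sum_{l=1}^Lw(l)\Gh_l,\qquad w(l)=\frac{(-1)^{L-l}\,l^L}{l!\,(L-l)!}.
\end{equation}
They sum to one and satisfy $\sum_lw(l)l^{-t}=0$ for $t=1,\dots,L-1$. This defines
the estimator in case (b).

In case (a), let $\hat\cS$ be the convex hull of all observations and let
$\lambda$ be its volume. Set $\Gh_w=0$ if $\lambda<1/(2\epsilon_\infty)$, or if more
than half the points of either sample are vertices of $\hat\cS$. Otherwise delete
the vertices, simulate a third sample of $N^2$ uniform points in $\hat\cS$, and apply
\eqref{eq:ens} to the three samples with the homogeneous integrand
\begin{equation}\label{eq:homog}
\tilde\phi(y_1,y_2,y_3)=\lambda y_3\,\phi\Big(\frac{y_1}{\lambda y_3},\frac{y_2}{\lambda y_3}\Big).
\end{equation}
In choosing the cutoff, replace $\epsilon_\infty$ by $2\epsilon_\infty^2/\epsilon_0$.

\subsection{Convergence Rates}

\begin{thm}\label{thm:upper}
Assume $\mathcal A.1$--$\mathcal A.4$. There is a constant $C$, depending only on
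$s,d,K,V,\epsilon_0,\epsilon_\infty$ and $g$, such that for all $N_1,N_2\ge3$,
\begin{align}
\E\big[(\Gh_w-G-\bA)^2\big]&\le CN^{-8s/(4s+d)},\label{eq:lin}\\
\Big|\E\big[(\Gh_w-G)^2\big]-\frac{\sigma_1^2}{N_1}-\frac{\sigma_2^2}{N_2}\Big|
&\le CN^{-8s/(4s+d)}.\label{eq:mse}
\end{align}
In particular, the bias of $\Gh_w$ is $O(r_N)$.
\end{thm}

Bound \eqref{eq:mse} is not a consequence of \eqref{eq:lin}. By Cauchy--Schwarz,
\eqref{eq:lin} gives only an error of order $r_N/\sqrt N$, which exceeds $r_N^2$ by a
power of $N$.

For the rest of this section let $N_1=N_2=N$ and $\sigma^2=\sigma_1^2+\sigma_2^2$.
The next theorem shows that \eqref{eq:mse} cannot be improved, even if the support is
the known unit cube and the densities are known to lie in a small ball.

\begin{thm}\label{thm:lower}
Let $s>0$ and let $g$ satisfy $\mathcal A.3$. Let $f^0=(f_1^0,f_2^0)$ be positive
Lebesgue densities on $[0,1]^d$ with $\|f_a^0\|_s<\infty$, and suppose that
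$\nabla^2\phi(f^0(x))\ne0$ for some $x$. Fix $0<\varrho<\min_{a,x}f_a^0(x)$, and let
$\mathcal U$ be the set of pairs of densities with $\max_a\|f_a-f_a^0\|_s\le\varrho$.
There is $c>0$ such that, for all large $N$, every estimator $\Gh$, randomized or
not, satisfies
\[
\sup_{f\in\mathcal U}\Big\{\E_f\big[(\Gh-G(f))^2\big]-\frac{\sigma^2(f)}N\Big\}
\ge cN^{-8s/(4s+d)} .
\]
\end{thm}

For $s>d/4$, the minimax excess over $\sigma^2/N$ on $\mathcal U$ therefore has exact
order $N^{-8s/(4s+d)}$. For $s\le d/4$ the excess is at least $c/N$, so no estimator
is uniformly efficient. Some curvature condition is needed, because $G$ is a known
constant on $\mathcal U$ when $\phi$ is affine.

Small divergences can be estimated faster than at the parametric rate.

\begin{cor}\label{cor:small}
In case (b), suppose that $\varphi(1)=0$ and $\varphi''>0$. Then
$\E[(\Gh_w-G)^2]\le C\big(G/N+N^{-8s/(4s+d)}\big)$.
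\end{cor}

Indeed, $\psi_1$ and $\psi_2$ are Lipschitz functions of $f_1/f_2$, so
$\sigma^2\le C\int(f_1/f_2-1)^2dP_2$. Taylor's formula for $\varphi$ at $1$ bounds
this integral by $CG$.

\subsection{Proof Sketches of Theorems~\ref{thm:upper} and \ref{thm:lower}}

For Theorem~\ref{thm:upper} we first condition on the locations. The layers provide
independent, bounded estimates of $\eta(x_i)$ with bias $O(h_j^s)$, whatever the
geometry of the points. The weights remove the bias caused by their noise, and the
correction in $H$ squares what remains (Appendix~\ref{app:fixed}). The main
difficulty is that the conditional bias depends discontinuously on the locations and
could be correlated with $\bA$. Step 1 is designed to prevent this. Tilting the law of
the locations in a smooth direction is almost the same as shifting $\zeta$, so the
correlation can be bounded by integrating by parts in $\zeta$
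(Appendix~\ref{app:upper}). Appendix~\ref{app:boundary} handles the unknown polytope.

For Theorem~\ref{thm:lower} we move the densities along a curve whose score is the
influence function at every point. On average along this curve, the excess MSE of any
estimator controls the mean square of $\Gh-G-\bA$. A testing argument shows that this
mean square is at least of order $r_N^2$ (Appendix~\ref{app:lower}).

\subsection{Central Limit Theorem}

The limit theorem in \cite{moon} is centered at the mean of the estimator. Ours is
centered at $G$. For $t=1,2$, the moment $G_{a,t}=P_a\psi_a^t$ has integrand
$y_a(\partial_a\phi)^t$ and is covered by Theorem~\ref{thm:upper}. Let $\Gh_{a,t}$ be
its ensemble estimator, and let
$\hat{\boldsymbol\sigma}^2=\max\{0,\sum_a(\Gh_{a,2}-\Gh_{a,1}^2)\}$.

\begin{thm}\label{thm:clt}
Assume $\mathcal A.1$--$\mathcal A.4$ and let $\mathbf Z$ be standard normal.
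If $\sigma>0$, then
\[
\sup_t\Big|\Pr\big(\sqrt N(\Gh_w-G)/\sigma\le t\big)-\Pr(\mathbf Z\le t)\Big|
\le C\big(\sqrt N\,r_N/\sigma\big)^{2/3}.
\]
For every $\sigma\ge0$ we have $\E|\hat{\boldsymbol\sigma}-\sigma|\le C\sqrt{r_N}$ and,
for all $z>0$ and $D\ge1$,
\[
\Pr\Big(|\Gh_w-G|>\frac{z\hat{\boldsymbol\sigma}}{\sqrt N}+Dr_N\Big)
\le\Pr(|\mathbf Z|>z)+\frac CD+\frac C{Nr_N}.
\]
\end{thm}

Since $Nr_N\to\infty$, letting $D$ grow slowly gives confidence intervals whose
asymptotic coverage is at least nominal, uniformly over the class. This includes the
pairs with $P_1=P_2$.

\section{An Example}\label{sec:ex}

The experiment in \cite{moon} estimates $G=\int\sqrt{f_1f_2}$ for two Gaussian
densities truncated to the cube. Here $\sigma_1^2=\sigma_2^2=(1-G^2)/4$, so
\[
\E\big[(\Gh_w-G)^2\big]=\frac{1-G^2}{2N}+O\big(N^{-8s/(4s+d)}\big).
\]
At the two smoothness thresholds of \cite{moon}, $s=d$ and $s=d/2$, the second term
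is $N^{-8/5}$ and $N^{-4/3}$, respectively. The likelihood ratio of the Gaussians is
infinitely differentiable, so the estimator may be tuned to any $s>d/4$. By case (b),
the cube may be replaced by any bounded Borel set of positive volume.

\section{Conclusion}

For smooth divergence functionals and $s>d/4$, the smallest achievable excess of the
MSE over the efficiency bound has order $N^{-8s/(4s+d)}$. A weighted ensemble attains
it without knowledge of the support. The result concerns orders: the constants in the
upper and lower bounds do not match, and the estimator is tuned to $s$. The weights
in \eqref{eq:ens} are large, and we make no claim about performance at moderate sample
sizes.

\appendices

\section{Bias and Variance for Fixed Locations}\label{app:fixed}

Appendices~\ref{app:fixed} and \ref{app:upper} concern the $M$-sample setting of
Section~\ref{sec:construct}, under $\mathcal A.1$ and $\mathcal A.2$. Constants depend
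on $\phi$ only through bounds on finitely many derivatives of $\Phi$.

For a function $F$ on $\R^M$ define
\[
\mathcal E[F](z_1,\dots,z_L)=\sum_{l=1}^Lw(l)\binom Ll^{-1}\sum_{|I|=l}F(\bar z_I),
\qquad\bar z_I=\frac1{|I|}\sum_{b\in I}z_b .
\]
The next lemma is the classical formula for the polar form of a polynomial
\cite{ramshaw}.

\begin{lem}\label{lem:polar}
If $F$ is a polynomial of degree at most $L$, then $\mathcal E[F]$ is affine in each
$z_b$ separately. Moreover $\mathcal E[1]=1$.
\end{lem}
\begin{IEEEproof}
Write $F(z)=\mathcal B(\hat z,\dots,\hat z)$, where $\hat z=(1,z)$ and $\mathcal B$ is
a symmetric $L$-linear form. With $y_I=\sum_{b\in I}\hat z_b$ we have
$|I|^LF(\bar z_I)=\mathcal B(y_I,\dots,y_I)$. Inclusion--exclusion gives
\[
\mathcal E[F]=\frac1{L!}\sum_I(-1)^{L-|I|}\mathcal B(y_I,\dots,y_I)
=\mathcal B(\hat z_1,\dots,\hat z_L),
\]
which proves both claims.
\end{IEEEproof}

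Fix any list $x_1,\dots,x_m$ in $\cS$, and let the labels be independent with
$\E\bY_i=\eta_i:=\eta(x_i)$. For a served point let
$\bT_i=\mathcal E[H(\cdot,\bY_i)](\bW_{i,1},\dots,\bW_{i,L})$, and for an unserved
point let $\bT_i=0$. Let $u=(u_1,\dots,u_M)$ satisfy $\|u_a\|_s\le C$. Define
\begin{equation}\label{eq:Ri}
\bR_i=\bT_i-\psi(x_i)\cdot\bY_i,\qquad b_i=\E\bR_i,\qquad
\bU_1=\sum_iu(x_i)\cdot(\bY_i-\eta_i),\qquad\Gamma=1+m/N .
\end{equation}

\begin{lem}\label{lem:fixed}
For every list, and all numbers $\gamma_i$ with $|\gamma_i|\le e^2$,
\[
\text{(i) }\sum_i|b_i|\le C\Gamma\sqrt\kappa,\qquad
\text{(ii) }\sum_i|\E[\bR_i\bU_1]|\le C\Gamma\kappa,\qquad
\text{(iii) }\var\Big[\sum_i\gamma_i\bR_i\Big]\le C\Gamma\kappa .
\]
\end{lem}
\begin{IEEEproof}
\emph{Counting.} Let $m_j$ be the number of points that enter level $j$. At most
$Ch_j^{-d}$ level-$j$ cubes meet $\cS$, and each passes on at most $pLk_j$ points.
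Since $k_{j-1}\le Ck_j$, it follows that $m_j\le Ck_jh_j^{-d}$ for $j\ge1$.
By \eqref{eq:scales},
\begin{equation}\label{eq:kh}
k_jh_j^{2s}\le C\kappa^{-1/2}+2N^\delta h_j^{2s}\le CN^\delta,\qquad
h_j^{2s-d}\le\max(1,\kappa h^{2s})\le C\sqrt\kappa\,N^{-2\delta}.
\end{equation}
Together with $m_0=m\le\Gamma N$, these bounds show that for $0\le j\le J$,
\[
m_j/k_j\le C\Gamma\kappa2^{-jd},\qquad
m_jh_j^{2s}\le C\Gamma\sqrt\kappa\,(2^{-jd}+N^{-\delta}).
\]
Since $J\le C\log N$, we obtain
\begin{equation}\label{eq:count}
\sum_jm_jh_j^{2s}\le C\Gamma\sqrt\kappa,\qquad
\sum_j\sqrt{m_j\big(h_j^{2s}+k_j^{-1}\big)}\le C\sqrt{\Gamma\kappa}.
\end{equation}
There are at most $Ck_J\le CN^\delta\le C\sqrt\kappa$ unserved points. For each of
them $\bR_i$ is bounded and depends only on $\bY_i$, so together they obey (i)--(iii).
From now on let $x_i$ be served at level $j$.

\emph{Local approximation.} Let $\eta'$ be any $\R^M$-valued function with bounded
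H\"older norm. By \eqref{eq:repro} and Taylor's formula, for every group $b$,
\begin{equation}\label{eq:approx}
\frac1{k_j}\sum_{i'\text{ in group }b}c_{ii'}\eta'(x_{i'})=\eta'(x_i)+O(h_j^s).
\end{equation}
Each $\bW_{i,b}$ is an average of $k_j$ independent vectors of norm at most $p$.
Put $\mathbf D_i=\max_b|\bW_{i,b}-\eta_i|$. Hoeffding's inequality and
\eqref{eq:approx} give
\begin{equation}\label{eq:mom}
\big(\E\mathbf D_i^{2L}\big)^{1/(2L)}\le C\big(h_j^s+k_j^{-1/2}\big).
\end{equation}

\emph{Proof of (i) and (ii).} Let $\Phi_i$ be the Taylor polynomial of $\Phi$ of
degree $L$ at $\eta_i$. Define $H_i$ and $\bT_i^\circ$ like $H$ and $\bT_i$, with
$\Phi_i$ in place of $\Phi$. Then $|\bT_i-\bT_i^\circ|\le C\mathbf D_i^L$. This
difference involves at most $pLk_j+1$ labels, so it is correlated with at most that
many terms of $\bU_1$. By Cauchy--Schwarz and \eqref{eq:mom},
\begin{equation}\label{eq:taylor}
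|\E[\bT_i-\bT_i^\circ]|\le C\big(h_j^{2s}+N^{-1}\big),\qquad
|\E[(\bT_i-\bT_i^\circ)\bU_1]|\le C\sqrt{k_j}\big(h_j^{sL}+k_j^{-L/2}\big)
\le C\big(N^{\delta/2}h_j^{2s}+N^{-1}\big).
\end{equation}
Here we used \eqref{eq:kh}, $L\ge3$, $k_j\ge N^\delta$ and $\delta(L-1)/2\ge1$.

The polynomial $H_i(z,y)$ has degree at most $L$ in $z$ and is affine in $y$. The
groups are disjoint and do not contain $i$. By Lemma~\ref{lem:polar}, $\bT_i^\circ$ is
therefore affine in each label separately. Write $T_i^\circ[\eta']$ for its value when
every $\bY_{i'}$ is replaced by $\eta'(x_{i'})$. Let
$\dot\eta_a=\eta_a(u_a-u\cdot\eta)$. This function has bounded H\"older norm, and
$\dot\eta(x_{i'})=\E[\bY_{i'}\bU_1]$. Consider
\[
Q_i(t)=T_i^\circ[\eta+t\dot\eta]-\Phi_i\big(\eta_i+t\dot\eta(x_i)\big).
\]
Separate affinity, independence of the labels and \eqref{eq:euler} give
\[
Q_i(0)=\E\big[\bT_i^\circ-\psi(x_i)\cdot\bY_i\big],\qquad
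Q_i'(0)=\E\big[(\bT_i^\circ-\psi(x_i)\cdot\bY_i)\,\bU_1\big].
\]
On bounded sets $H_i(z,y)=\Phi_i(y)+O(|z-y|^2)$. Applying \eqref{eq:approx} to
$\eta+t\dot\eta$ and using $\mathcal E[1]=1$, we find that $|Q_i(t)|\le Ch_j^{2s}$ for
$|t|\le1$. As $Q_i$ is a polynomial of degree at most $L+1$, also
$|Q_i'(0)|\le Ch_j^{2s}$. With \eqref{eq:taylor} this yields
\[
|b_i|\le C\big(h_j^{2s}+N^{-1}\big),\qquad
|\E[\bR_i\bU_1]|\le C\big(N^{\delta/2}h_j^{2s}+N^{-1}\big).
\]
Now (i) and (ii) follow from \eqref{eq:count} and $N^{\delta/2}\le C\sqrt\kappa$.

\emph{Proof of (iii).} By \eqref{eq:euler}, $\bR_i=\bR_i'+\bR_i''$, where
\[
\bR_i'=\mathcal E[\nabla\Phi-\nabla\Phi(\eta_i)]\cdot(\bY_i-\eta_i),\qquad
\bR_i''=\mathcal E[H(\cdot,\eta_i)]-\Phi(\eta_i),
\]
and both ensembles are evaluated at $(\bW_{i,1},\dots,\bW_{i,L})$. Of two distinct
points served at level $j$, at least one is not a neighbor of the other. Integrating
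out its label shows that their terms $\bR'$ are orthogonal. Since
$|\bR_i'|\le C\mathbf D_i$, the sum of $\gamma_i\bR_i'$ over level $j$ has variance at
most $Cm_j(h_j^{2s}+k_j^{-1})$.

For $\bR''$ we use the Efron--Stein inequality: the variance of a function of
independent variables is at most half the sum of the mean squared changes caused by
resampling one variable. We have $\nabla_zH(z,\eta_i)=\nabla^2\Phi(z)(\eta_i-z)$.
Resampling the label of one neighbor of $x_i$ therefore changes $\bR_i''$ by at most
$Ck_j^{-1}(\mathbf D_i+k_j^{-1})$. At level $j$ at most $m_j$ points act as neighbors,
each for at most $pLk_j$ points. By \eqref{eq:mom}, each resampling changes the sum of
$\gamma_i\bR_i''$ over level $j$ by at most $C(h_j^s+k_j^{-1/2})$ in $L^2$. That sum
thus also has variance at most $Cm_j(h_j^{2s}+k_j^{-1})$. Adding standard deviations
over the levels and applying \eqref{eq:count} proves (iii).
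\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper} (Homogeneous Integrands)}\label{app:upper}

We prove \eqref{eq:lin} and \eqref{eq:mse} for $M$ samples of arbitrary sizes. This
settles case (b).

\subsection{The Linear Expansion}

Realize the selection in Step 1 as follows. Permute sample $a$ at random, extend it by
further independent draws from $P_a$, and select the first $\mathbf n_a$ points. This
defines an ideal run for all values of the $\mathbf n_a$. It agrees with the actual
run on the event $\Omega=\{\max_a\mathbf n_a\le N\}$, and
$\Pr(\Omega^c)\le Ce^{-cN}$.

Given $\zeta$, the retained points of sample $a$ in the ideal run form a Poisson process
with intensity $nqP_a$. The selected but discarded points form an independent one with
intensity $n(1-q)P_a$. Let $\mu=\sum_aP_a$, so that $P_a=\eta_a\mu$. Given $\zeta$, the
list $x=(x_1,\dots,x_m)$ has density
\[
\ell_\zeta(x)=\frac{n^m}{m!}\exp\Big(-n\int q\,d\mu\Big)\prod_{i=1}^mq(x_i)
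\]
with respect to $\sum_{m\ge0}\mu^{\otimes m}$. Given $(\zeta,x)$, the labels are
independent with means $\eta(x_i)$, so Lemma~\ref{lem:fixed} applies conditionally.
Also $\E\Gamma^2\le C$.

The weighted output of the ideal run is $\tilde\bA+\tilde\bR$, where
\[
\tilde\bA=\frac1n\sum_i\frac{\psi(x_i)\cdot\bY_i}{q(x_i)},\qquad
\tilde\bR=\frac1n\sum_i\frac{\bR_i}{q(x_i)} .
\]
Both are bounded in absolute value by $C\sum_a\mathbf n_a/n$. Averaging over the
thinning and the permutations, and using \eqref{eq:euler}, gives
\[
\E[\tilde\bA1_\Omega\mid\text{samples}]
=\sum_a\frac{\E[\mathbf n_a1_\Omega]}{n}\,\frac1{N_a}\sum_{i=1}^{N_a}\psi_a(\bX_{a,i})
=G+\bA+O(e^{-cN}).
\]
Hence, with a uniform error term,
\begin{equation}\label{eq:decomp}
\Gh_w-G-\bA=\E[\tilde\bR\mid\text{samples}]+O(e^{-cN}).
\end{equation}
By parts (i) and (iii) of Lemma~\ref{lem:fixed},
$\E\tilde\bR^2\le C\kappa/N^2\le Cr_N^2$. Jensen's inequality now proves
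\eqref{eq:lin}.

\subsection{The Cross Term}

By \eqref{eq:lin} and \eqref{eq:decomp}, bound \eqref{eq:mse} will follow from
\begin{equation}\label{eq:cross}
|\E[\bA\tilde\bR]|\le C\kappa/N^2 .
\end{equation}
Let $u_a=(N/N_a)(\psi_a-P_a\psi_a)$ and $\bar u=u\cdot\eta$. These functions have
bounded H\"older norms, and $N\bA=\sum_{a,i}u_a(\bX_{a,i})$. Split this sum into
unselected, discarded and retained points. On $\Omega$ the unselected points contribute
zero to $\E[\bA\tilde\bR]$, by independence and because $P_au_a=0$. Given $\zeta$, the
sum over the discarded points of the ideal run is independent of $\tilde\bR$. Its
conditional mean is $n\sum_a\int(1-q)u_a\,dP_a=-n\int\bar uq\,d\mu$. Therefore
\[
N\,\E[\bA\tilde\bR]=\E[\tilde\bR\,\bU_1]+\E[\tilde\bR\,\bU_2(\bar u)]+O(e^{-cN}),
\qquad\bU_2(F)=\sum_iF(x_i)-n\int Fq\,d\mu,
\]
with $\bU_1$ as in \eqref{eq:Ri}. The first term is $O(\kappa/N)$ by
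Lemma~\ref{lem:fixed}(ii). In the second term we may replace $\tilde\bR$ by
\[
\beta(\zeta,x)=\E[\tilde\bR\mid\zeta,x]=\frac1n\sum_i\frac{b_i(x)}{q(x_i)} .
\]
The numbers $b_i(x)$ do not depend on $\zeta$, and Lemma~\ref{lem:fixed}(i) gives
$\E\beta^2\le C\kappa/N^2$.

On each level-$0$ cube $B$ that meets $\cS$, let $u^\circ$ be the Taylor polynomial of
$\bar u$ of degree $\bar s$ at a point of $B\cap\cS$. Then
$|\bar u-u^\circ|\le Ch^s$ on $\cS$. The variance formula for Poisson sums gives
$\E\,\bU_2(\bar u-u^\circ)^2\le CNh^{2s}\le C\kappa$, so
\[
|\E[\beta\,\bU_2(\bar u-u^\circ)]|\le C\kappa/N .
\]

It remains to treat $u^\circ$. Only the $O(\kappa)$ coordinates of $\zeta$ that belong
to cubes meeting $\cS$ play a role. Let $\Pi(\zeta)$ be their joint density. The
coefficients of $u^\circ$ in the monomials $((x-x_B)/h)^\alpha$ are bounded. There is
thus a deterministic vector $\theta$ with $|\theta|^2\le C\kappa$ such that the
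derivative in $\zeta$ along $\theta$ satisfies
\[
\partial_\theta\log q=u^\circ,\qquad\partial_\theta\log\ell_\zeta(x)=\bU_2(u^\circ).
\]
For each fixed $x$, the functions $\beta$ and $\ell_\zeta(x)$ are smooth in $\zeta$,
and $\Pi$ vanishes on the boundary of its cube. Integrate by parts in $\zeta$ and then
integrate over $x$. Fubini's theorem applies because $m$ has Poisson tails. We get
\[
\E[\beta\,\bU_2(u^\circ)]=-\E[\partial_\theta\beta]-\E[\beta\,\partial_\theta\log\Pi].
\]
Since $|\partial_\theta\beta|\le Cn^{-1}\sum_i|b_i|$, the first term is
$O(\sqrt\kappa/N)$. The score of $\varpi$ has mean zero and variance $\pi^2$, so
$\E(\partial_\theta\log\Pi)^2=\pi^2|\theta|^2\le C\kappa$. By Cauchy--Schwarz the
second term is $O(\kappa/N)$. This proves \eqref{eq:cross}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper} (Unknown Boundary)}\label{app:boundary}

We now treat case (a). Conditioning on the convex hull is borrowed from volume
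estimation \cite{baldin}, and the link between vertices and missed volume is due to
Efron \cite{efron}. Volume is denoted by $|\cdot|$. Let $\mathbf e_a$ be the number of
vertices of $\hat\cS$ that come from sample $a$, and put
\[
\boldsymbol\Theta=|\cS\setminus\hat\cS|+\mathbf e_1/N_1+\mathbf e_2/N_2 .
\]

\begin{lem}\label{lem:hull}
$\E\boldsymbol\Theta^2\le Cr_N^2$.
\end{lem}
\begin{IEEEproof}
Let $\gamma=4s/(4s+d)<1$, and let $\mathcal K_m$ be the hull of $m$ independent points
from $P_a$. Triangulate $\cS$ into a bounded number of simplices. Take an interior point
$x$ of one simplex $T$, and number its barycentric coordinates $t_0,\dots,t_d$ so that
$t_0$ is the largest. Then $\sum_{i\ge1}t_i\le d/(d+1)$. In the coordinates
$(t_1,\dots,t_d)$, the box centered at $x$ with half-sides $t_i/(d+1)$ therefore lies
in $T$. Each of its $2^d$ orthants has volume $c|T|t_1\cdots t_d$. If every orthant
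contains a sample point, no hyperplane strictly separates $x$ from the sample, so
$x\in\mathcal K_m$. Hence
\[
\Pr(x\notin\mathcal K_m)\le2^de^{-cm|T|t_1\cdots t_d}
\le C\,(m|T|t_1\cdots t_d)^{-2\gamma}.
\]
Minkowski's inequality and $\gamma<1$ give
\[
\big(\E|\cS\setminus\mathcal K_m|^2\big)^{1/2}
\le\int_\cS\Pr(x\notin\mathcal K_m)^{1/2}dx
\le Cm^{-\gamma}\sum_T|T|^{1-\gamma}\le Cm^{-\gamma}.
\]
This bounds the first term of $\boldsymbol\Theta$. Almost surely, a vertex of $\hat\cS$
lies outside the hull of any set of other observations. A given point of sample $a$ is
thus a vertex with probability at most
$\epsilon_\infty\E|\cS\setminus\mathcal K_{N_a-1}|\le Cr_N$. Two given points are both
vertices with probability at most
$\epsilon_\infty^2\E|\cS\setminus\mathcal K_{N_a-2}|^2\le Cr_N^2$. It follows that
$\E(\mathbf e_a/N_a)^2\le Cr_N/N+Cr_N^2\le Cr_N^2$.
\end{IEEEproof}

Let $\mathcal H$ record the indices and positions of the vertices. We claim that
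\begin{equation}\label{eq:cond}
\E[(\Gh_w-G-\bA)^2\mid\mathcal H]+\big|\E[(\Gh_w-G)^2\mid\mathcal H]-v\big|
\le C(r_N^2+\boldsymbol\Theta^2).
\end{equation}
Taking expectations and using Lemma~\ref{lem:hull} then proves the theorem.

Since $|\cS|\ge1/\epsilon_\infty$, we have $\boldsymbol\Theta\ge c$ whenever the hull
causes $\Gh_w$ to be set to zero. The left side of \eqref{eq:cond} is then bounded, so
the claim holds.

Consider the other case. Up to a null set, a set of indices is the vertex set exactly
when its points are in convex position and all other points lie in their hull. Given
$\mathcal H$, the remaining points are therefore independent, with densities
$f_a'=f_a/P_a(\hat\cS)$ on $\hat\cS$. The third sample has density $f_3'=1/\lambda$.
We have $P_a(\hat\cS)\ge\epsilon_0/(2\epsilon_\infty)$ and
$1/(2\epsilon_\infty)\le\lambda\le1/\epsilon_0$. Thus $\mathcal A.1$ and
$\mathcal A.2$ hold on $\hat\cS$ with deterministic constants, and the derivatives of
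\eqref{eq:homog} have deterministic bounds on compact sets. The smallest sample size is
at least $N/2$. Appendix~\ref{app:upper} applies conditionally and gives
\[
\E[(\Gh_w-G'-\bA')^2\mid\mathcal H]\le Cr_N^2,\qquad
\big|\E[(\Gh_w-G')^2\mid\mathcal H]-v'\big|\le Cr_N^2,
\]
where primes refer to the conditional problem. In particular the conditional bias for
$G'$ is $O(r_N)$.

By \eqref{eq:homog}, $G'=\int_{\hat\cS}\phi(f_1',f_2')\,dx$ and
$\psi_a'=\partial_a\phi(f_1',f_2')$ for $a=1,2$. On $\hat\cS$ we have
$|f_a'-f_a|+|\psi_a'-\psi_a|\le C\boldsymbol\Theta$. Deleting the vertices changes the
sample average of a bounded function by at most $C\boldsymbol\Theta$. Let $\bA_3'$ be
the part of $\bA'$ that comes from the third sample. Then
\[
|G'-G|+|\bA'-\bA_3'-\bA|\le C\boldsymbol\Theta,\qquad
\E[(\bA_3')^2\mid\mathcal H]\le CN^{-2},\qquad
|v'-v|\le C(\boldsymbol\Theta/N+N^{-2}).
\]
This bounds the first term of \eqref{eq:cond}. For the second, expanding the square
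around $G'$ gives
\[
\E[(\Gh_w-G)^2\mid\mathcal H]=v'+O\big(r_N^2+r_N\boldsymbol\Theta+\boldsymbol\Theta^2\big).
\]
Since $1/N\le r_N$, \eqref{eq:cond} follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

We combine a universal least favorable curve \cite{laan}, the integration by parts
behind the van Trees inequality \cite{gill}, and random-sign perturbations
\cite{ingster,birge}. Constants may depend on $f^0$ and $\varrho$, but not on the
estimator. We may assume that $\Gh$ has finite MSE on $\mathcal U$. For fixed $N$, all
likelihood ratios and their derivatives below are bounded, which justifies
differentiation under the expectation.

\subsection{The Family of Densities}

After changing the signs of $\phi$ and $\Gh$ if necessary, there are a unit vector
$\theta\in\R^2$, a cube $B\subset[0,1]^d$ and $c_0>0$ such that
\begin{equation}\label{eq:hess}
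\theta^\top\nabla^2\phi(y)\,\theta\ge c_0
\quad\text{whenever }x\in B\text{ and }|y-f^0(x)|\le c_0 .
\end{equation}
Consider the differential equation
\[
\dot f_a^t=f_a^t\Big(\partial_a\phi(f^t)-\int f_a^t\,\partial_a\phi(f^t)\,dx\Big),
\qquad a=1,2,
\]
started at $f^0$. Its right side is Lipschitz in the H\"older norm near $f^0$. Indeed,
for smooth $F$ we can write
$F(f)-F(f')=(f-f')\cdot\int_0^1\nabla F(f'+z(f-f'))\,dz$ and use the bounds for products
and compositions. By the Picard--Lindel\"of theorem in a Banach space, there is a
continuously differentiable solution on some interval $[-t_0,t_0]$. Shrink $t_0$ so
that $\|f_a^t-f_a^0\|_s\le\varrho/2$ and $|f^t-f^0|\le c_0/2$. The quantity
$\int f_a^t-1$ solves a homogeneous linear equation and starts at zero, so each
$f_a^t$ is a density.

Divide $B$ into $\kappa$ cubes of side $h\asymp N^{-2/(4s+d)}$, with lower corners
$z_1,\dots,z_\kappa$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and
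$\int\chi^2=1$. For $\xi\in\{-1,1\}^\kappa\cup\{0\}$ put
\[
u_\xi(x)=\tau\sum_{j=1}^\kappa\xi_j\,\chi\Big(\frac{x-z_j}h\Big),\qquad
\tau=c_1h^s,\qquad f^{t,\xi}=f^t+\theta u_\xi .
\]
For a small constant $c_1$ we have $\|u_\xi\|_s\le\varrho/2$, so
$f^{t,\xi}\in\mathcal U$. Note that $\tau^2\asymp r_N$. Let $\bA_{t,\xi}$ be the linear
term \eqref{eq:defs} at $f^{t,\xi}$, and define
\[
\bR_{t,\xi}=\Gh-G(f^{t,\xi})-\bA_{t,\xi},\qquad
b(t,\xi)=\E_{t,\xi}\bR_{t,\xi},\qquad
\rho(t,\xi)=\big(\E_{t,\xi}\bR_{t,\xi}^2\big)^{1/2}.
\]
Thus $b$ is the bias of $\Gh$, and $|b|\le\rho$. Let $\mathcal X$ denote the supremum in
the theorem.

\subsection{The Excess Risk Controls the Remainder}

Fix $\xi$ and omit the subscripts. Expanding the square gives
$\mathcal X\ge\rho^2+2\E[\bR\bA]$ for every $t$. The score for $t$ is
\[
\mathbf S=\sum_{a,i}\dot f_a^t(\bX_{a,i})\big/f_a^{t,\xi}(\bX_{a,i}).
\]
By the differential equation, $\mathbf S-N\bA$ is a sum of $2N$ independent centered
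terms, each of size $O(\tau)$. Furthermore,
\[
\partial_tG(f^{t,\xi})=\sum_a\int\partial_a\phi(f^{t,\xi})\,\dot f_a^t\,dx=\E[\bA\mathbf S],
\qquad\partial_t\E\Gh=\E[(\Gh-G)\mathbf S].
\]
Hence $\partial_tb=\E[\bR\mathbf S]$, and Cauchy--Schwarz gives
\[
\mathcal X\ge\rho^2+\frac2N\,\partial_tb-\frac{C\tau\rho}{\sqrt N}.
\]
Integrate against the density $\varpi_0(t)=\varpi(t/t_0)/t_0$, and write
$\bar\rho_\xi^2=\int\rho(t,\xi)^2\varpi_0(t)\,dt$. This density vanishes at $\pm t_0$
and has finite Fisher information, so
$|\int\varpi_0\,\partial_tb\,dt|=|\int b\,\varpi_0'\,dt|\le C\bar\rho_\xi$. For every
$\xi$, including $\xi=0$, we conclude that
\begin{equation}\label{eq:excess}
\mathcal X\ge\bar\rho_\xi^2-C\bar\rho_\xi\Big(\frac1N+\frac\tau{\sqrt N}\Big)
\ge\frac12\bar\rho_\xi^2-C\Big(\frac1{N^2}+\frac{\tau^2}N\Big).
\end{equation}

\subsection{The Remainder Cannot Be Small}

Fix $t$, and let $\avg$ denote the average over $\{-1,1\}^\kappa$. Let $\mathbf L$ be the
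likelihood ratio of the uniform mixture over these $\xi$ with respect to $\xi=0$. The
bumps have disjoint supports and zero integrals. Hence there are numbers
$0\le\gamma_j\le C\tau^2h^d$ such that
\[
\E_{t,0}\mathbf L^2
=\avg_{\xi,\xi'}\prod_{a=1}^2\Big(1+\theta_a^2\int\frac{u_\xi u_{\xi'}}{f_a^t}\,dx\Big)^N
\le\avg_{\xi,\xi'}\exp\Big(N\sum_j\gamma_j\xi_j\xi_j'\Big)
\le\exp\big(CN^2\tau^4h^d\big)\le C.
\]
The second inequality uses $\cosh y\le e^{y^2/2}$. On the other hand, for large $N$ and
$\xi\ne0$, Taylor's formula and \eqref{eq:hess} give
\[
\E_{t,\xi}\bR_{t,0}-b(t,\xi)
=G(f^{t,\xi})-G(f^t)-\int\nabla\phi(f^t)\cdot\theta\,u_\xi\,dx
\ge\frac{c_0}2|B|\tau^2 .
\]
Average over $\xi$. Since
$\avg_\xi\E_{t,\xi}\bR_{t,0}=\E_{t,0}[\mathbf L\bR_{t,0}]\le C\rho(t,0)$, we get
$c\tau^2\le\rho(t,0)+\avg_\xi\rho(t,\xi)$. Squaring and integrating against $\varpi_0$
yields
\[
\bar\rho_0^2+\avg_\xi\bar\rho_\xi^2\ge c\tau^4 .
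\]
By \eqref{eq:excess}, $\mathcal X\ge c\tau^4-C(N^{-2}+\tau^2/N)$. Since
$N\tau^2\to\infty$, this is at least $cr_N^2$ for large $N$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:clt} (CLT)}

Write $\bR=\Gh_w-G-\bA$. The summands of $N\bA$ are independent, centered and bounded,
with total variance $N\sigma^2$. If $\sigma>0$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:be}
\sup_t\big|\Pr(\sqrt N\bA/\sigma\le t)-\Pr(\mathbf Z\le t)\big|\le\frac C{\sigma\sqrt N}.
\end{equation}
Let $\omega=\sqrt Nr_N/\sigma$. For the first claim we may assume that $\omega\le1$. The
right side of \eqref{eq:be} is at most $C\omega$. By \eqref{eq:lin} and Chebyshev's
inequality, $\Pr(\sqrt N|\bR|/\sigma>\omega^{2/3})\le C\omega^{2/3}$. The first claim
follows because the normal density is bounded.

Next,
\[
\Gh_{a,2}-\Gh_{a,1}^2-\sigma_a^2
=(\Gh_{a,2}-G_{a,2})-2G_{a,1}(\Gh_{a,1}-G_{a,1})-(\Gh_{a,1}-G_{a,1})^2 .
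\]
The last square has mean $O(1/N)$ by \eqref{eq:mse}. By \eqref{eq:lin}, the first two
terms together are within $Cr_N$, in $L^2$, of the linear term of the integrand
$y_a(\partial_a\phi(y)-G_{a,1})^2$. Here $G_{a,1}$ is held fixed, and we use that the
integrand $y_a$ has linear term zero. The gradient of this integrand at $f(x)$ has norm
at most $C|\psi_a(x)-G_{a,1}|$. Since $f_1/f_2$ is bounded above and below, the linear
term has variance at most $C\sigma_a^2/N$. Therefore
\[
\E|\hat{\boldsymbol\sigma}^2-\sigma^2|\le C\big(\sigma/\sqrt N+r_N\big).
\]
If $\sigma^2\ge r_N$, use
$|\hat{\boldsymbol\sigma}-\sigma|\le|\hat{\boldsymbol\sigma}^2-\sigma^2|/\sigma$.
Otherwise use $|\hat{\boldsymbol\sigma}-\sigma|^2\le|\hat{\boldsymbol\sigma}^2-\sigma^2|$.
In both cases $\E|\hat{\boldsymbol\sigma}-\sigma|\le C\sqrt{r_N}$.

For the last claim, suppose first that $\sigma\le\sqrt Nr_N$. The MSE is then at most
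$Cr_N^2$, and Chebyshev's inequality bounds the probability by $C/D^2$. Now suppose that
$\sigma>\sqrt Nr_N$, and put $\varepsilon=1/(Nr_N)$. The previous display gives
\[
\E|\hat{\boldsymbol\sigma}/\sigma-1|
\le C\Big(\frac1{\sigma\sqrt N}+\frac{r_N}{\sigma^2}\Big)\le C\varepsilon\,\omega .
\]
Let $D'=\min(D,1/\varepsilon)$. Outside an event of probability at most $C/D'$ we have
both $|\bR|\le D'r_N/2$ and
$\hat{\boldsymbol\sigma}\ge(1-D'\varepsilon\omega/2)\sigma$. If $z\le1/\varepsilon$,
these two inequalities show that the event in the theorem implies
$|\bA|>z\sigma/\sqrt N$. By \eqref{eq:be}, this has probability at most
$\Pr(|\mathbf Z|>z)+C\varepsilon$. If $z>1/\varepsilon$, apply the bound just proved with
$1/\varepsilon$ in place of $z$, and note that
$\Pr(|\mathbf Z|>1/\varepsilon)\le\varepsilon$. Since $1/D'\le1/D+\varepsilon$, the
proof is complete. \hfill$\blacksquare$

\end{document}
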